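# ONE INTEGRATOR SUFFICES FOR ADAPTIVE TRACKING WITH UNKNOWN EXPONENTIALLY STABLE ERROR DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control loop with $m$ adjustable parameters is considered. Its error dynamics is assumed to be exponentially stable and free of disturbances for some unknown value of the parameters, and the measured regressor may grow at most linearly with the error state. The dynamics is otherwise unknown, and other parameter values may destabilize the loop. A first-order adaptive law is proposed that keeps the signals bounded and makes the tracking error tend to zero and belong to $L_m$. It needs no positive realness and no excitation. For time-invariant single-input error equations under persistent excitation, the convergence is exponential for almost every value of a design offset. For linear plants it follows that the order of any stabilizing controller with exact tracking is sufficient prior information for adaptive tracking. Two converse results are proved for the whole class of loops, which includes nonlinear and time-varying ones. No causal controller improves the exponent $m$. For a general set of parameters, asymptotic tracking is possible if and only if the set is a countable union of totally bounded sets.

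## 1. Introduction

Many adaptive control problems are reduced to the error equation [1, 2]

$$\dot e=A_{ref}e+B\tilde\theta^T\omega,\qquad \varepsilon=c^Te. \tag{1.1}$$

Here $e\in R^q$ is the error state, $\varepsilon$ is the measured tracking error, $\omega\in R^m$ is the measured regressor, and $A_{ref}$ is Hurwitz. The vector $\tilde\theta=\hat\theta-\theta$ is the deviation of the adjustable parameters from the ideal ones. The regressor usually depends on $e$, so the loop can be unstable when $\tilde\theta\ne0$.

If $W(s)=c^T(sI-A_{ref})^{-1}B$ is strictly positive real (SPR), then the law

$$\dot{\hat\theta}=-\gamma\omega\varepsilon,\qquad\gamma>0, \tag{1.2}$$

gives bounded signals, $\varepsilon\in L_2$ and $\varepsilon\to0$. Under persistent excitation (PE), the augmented error $\xi=[e^T\ \tilde\theta^T]^T$ vanishes exponentially [1, 2]. This law does not use the coefficients or the order of $W$.

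The classical ways to avoid the SPR condition, such as the augmented error method, need $W$ up to a constant factor [1, 2]. Glushchenko, Lastochkin and Petrov [3] proposed one law for state and output feedback that needs neither the SPR condition nor the sign of $B$, and converges exponentially under finite excitation. It is driven by a scalar regression $\Upsilon=\Omega\theta$. The authors point out that the main difficulty is to obtain this regression for each problem, and they derive it from a plant model of known order. The weaker data conditions of [4] also rely on such a model. With unmodelled dynamics, however, $W$ is unknown, has unknown order, and is generally not SPR [5, 6]. The question is therefore whether a single law can serve every stable error equation.

Partial answers are known. Sinusoidal disturbances can be rejected in unknown stable plants [7, 8]. Funnel control gives asymptotic tracking for plants with stable internal dynamics, a known relative degree and measured output derivatives [9].

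The closest results use a search in the parameter space. Mårtensson [10] moved the parameters along a dense curve and proved that the order of a stabilizing controller is sufficient information for adaptive stabilization. Tracking follows if the modes of the reference are known [11]. The method works because the stabilizing parameters form an open set. Dense search was carried over to nonlinear parametrizations by Pomet [12] and by Tyukin, Steur, Nijmeijer and van Leeuwen [13, 14]. In [14] the search speed follows the error and a dead zone is used. Exact tracking of an arbitrary reference is harder, since the ideal parameters may form a single point, and a Lipschitz curve misses almost every point when $m\ge2$.

In this paper the question is answered in the affirmative for disturbance-free loops with a regressor of linear growth. The proposed law has the following properties.

1) It has one state, uses only $\|\varepsilon\|$ and $\|\omega\|$, and depends on the loop only through $m$.

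2) It gives bounded signals, $\varepsilon\in L_m$ and $\varepsilon\to0$ without excitation.

3) For (1.1) with a regressor that is affine in $e$, it gives exponential convergence of $\xi$ under PE, for almost every design offset.

4) In the whole class of loops considered, its exponent $m$ is optimal. Moreover, a law of this form achieves $\varepsilon\to0$ for every parameter set for which some causal law does.

The parameters follow a space-filling curve, as in global optimization [15]. The slow sweep is taken from [10], and the idea of trapping a monotone search variable is taken from [13]. The new element is the match between the Hölder exponent $1/m$ of the curve and the power $m$ of the error, which prevents the search from passing the ideal point. These are existence results, and the transients can be very long.

Section 2 presents the law, its applications and the converse theorems. Section 3 gives examples. The proofs are collected in the Appendix. They use two definitions and a classical lemma.

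**Definition 1.** *A signal $\omega$ is persistently exciting ($\omega\in$ PE) if there exist $T,\alpha>0$ such that $\int_t^{t+T}\omega\omega^Td\sigma\ge\alpha I$ for all $t\ge0$.*

For a bounded $\omega\in$ PE and $a=\alpha/\sup\|\omega\|$, it follows that

$$\int_t^{t+T}|v^T\omega|\,d\sigma\ge a\|v\|\qquad\forall v\in R^m. \tag{1.3}$$

**Definition 2.** *A real number $x$ is a Liouville number if for every $n$ there exist integers $k$ and $b\ge2$ with $0<|x-k/b|<b^{-n}$.*

Liouville numbers form a set of measure zero that contains no rational or algebraic number.

**Lemma** (Peano curve [16, 17]). *For each $m\ge1$ there exists a continuous map $\Pi:[0,1]\to[0,1]^m$ with $\Pi(0)=0$, $\Pi(1)=[1\ \dots\ 1]^T$ and the following property. For every level $j\ge0$, it maps each closed interval of the grid with step $3^{-jm}$ onto a closed cube of the grid with step $3^{-j}$. Different intervals of one level are mapped onto different cubes.*

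If $3^{-(j+1)m}<|\tau-\tau'|\le3^{-jm}$, then $\tau$ and $\tau'$ lie in equal or adjacent intervals of level $j$. Hence

$$\|\Pi(\tau)-\Pi(\tau')\|\le6\sqrt m\,|\tau-\tau'|^{1/m}. \tag{1.4}$$

## 2. Main result

A *loop* is a system with input $\hat\theta$ and measurable, locally bounded outputs $\varepsilon$ and $\omega$. The dimensions of the outputs are arbitrary.

**Assumption 1.** *There exist unknown $\theta$, $K>0$ and $\lambda>0$ such that every solution satisfies, for some $X(0)\ge0$,*

$$\|\varepsilon\|\le KX,\qquad\|\omega\|\le K(1+X),\qquad\text{where }\ \dot X=-\lambda X+\|\tilde\theta\|\,\|\omega\|. \tag{2.1}$$

**Assumption 2.** *If $\hat\theta$ and $\omega$ are bounded along a maximal solution, then this solution is defined for all $t\ge0$ and $\varepsilon$ is uniformly continuous.*

Both assumptions hold for (1.1), with $\varepsilon=c^Te$ or $\varepsilon=e$, whenever $\|\omega\|\le K_0(1+\|e\|)$. Indeed, the variation of constants formula gives $\|e\|\le K_1X$ with $X(0)=\|e(0)\|$. The same estimate covers several inputs and time-varying exponentially stable dynamics.

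The search curve is built as follows. Consider the integer points whose coordinates all have the same parity. Join two of them by an edge if their difference belongs to $\{-1,1\}^m$. This graph is connected, and every unit lattice cube has one of these edges as a diagonal. Fix a walk $z_0,z_1,\dots$ that uses each edge infinitely often, fix an offset $\vartheta\in R^m$, and put

$$\Gamma(k+\tau)=\vartheta+z_k+\operatorname{diag}(z_{k+1}-z_k)\,\Pi(\tau),\qquad\tau\in[0,1],\ k=0,1,\dots \tag{2.2}$$

This curve passes through every point of $R^m$ at arbitrarily large values of its argument. The adaptive law is

$$\dot\kappa=\min\{1,\|\varepsilon\|^m\}+\max\{0,\|\omega\|-\kappa\},\quad\kappa(0)\ge3,\qquad\hat\theta=\Gamma(\ln\ln\kappa). \tag{2.3}$$

Since $\Gamma$ is continuous, the differential equations considered below have Carathéodory solutions. Uniqueness is not needed, as the results hold for every maximal solution.

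**Theorem 1.** *Under Assumptions 1 and 2, the law (2.3) provides the following properties for all initial conditions:*

1) *the solution exists for all $t\ge0$, the signals $\kappa,\hat\theta,X,\omega,\varepsilon$ are bounded, and $\hat\theta$ has a limit;*

2) *$\varepsilon\in L_m$ and $\varepsilon(t)\to0$.*

The mechanism is as follows. Let $D$ be the increment of $\kappa$ that remains until the curve passes through $\theta$. Then $\|\tilde\theta\|$ is at most of order $D^{1/m}$, so $-\dot D=\|\varepsilon\|^m$ is at most of order $D$. Hence $D$ cannot reach zero in finite time. The double logarithm eventually makes the search slow enough for this argument to survive the unknown lag and the transient left by earlier unstable phases.

Below, $W[\cdot]$ denotes filtering with zero initial conditions.

**Theorem 2.** *Let the law (2.3) be applied to (1.1) with $\varepsilon=c^Te$ or $\varepsilon=e$. Suppose that $\omega=\omega^*(t)+He$, where $H$ is constant, $\omega^*$ is bounded and $W[\omega^*]\in$ PE. Then:*

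1) *$\xi(t)\to0$;*

2) *if no component of $\theta-\vartheta$ is a Liouville number, then $\|\xi(t)\|\le M\exp(-\beta t)$ with $M,\beta>0$ that may depend on the solution.*

If $\vartheta$ is drawn once from any probability density, the condition of the second clause holds with probability one.

Theorem 1 is derived from a more general statement, which is used again in Section 2.3.

**Proposition 1.** *Let Assumption 1 hold with $\theta$ and $\hat\theta$ in a normed space. Suppose that:*

a) *a curve $\Gamma$ on $[0,\infty)$ satisfies $\Gamma(\tau)=\theta$ for arbitrarily large $\tau$;*

b) *$\|\Gamma(\tau)-\Gamma(\tau')\|\le\rho(|\tau-\tau'|)$, where $\rho$ is continuous, concave and strictly increasing, with $\rho(0)=0$;*

c) *$\psi:[0,\infty)\to[0,1]$ is continuous and non-decreasing, and for each $\Lambda>0$ there exists $C_\Lambda$ such that $\psi(\Lambda\rho(h))\le C_\Lambda h$ for all $h\ge0$.*

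*Then $\kappa$ and $X$ are bounded under the law*

$$\dot\kappa=\psi(\|\varepsilon\|)+\max\{0,\|\omega\|-\kappa\},\quad\kappa(0)\ge3,\qquad\hat\theta=\Gamma(\ln\ln\kappa). \tag{2.4}$$

**Remark 1.** *A first-order time-invariant law with a bounded state cannot use a smoother curve. If its output map has a local Hölder exponent above $1/m$, then the image of this map has measure zero. So $\hat\theta\to\theta$ fails for almost every $\theta$.*

**Remark 2.** *Suppose that disturbances weaken the first inequality in (2.1) to $\|\varepsilon\|\le d(t)+KX$, where $d$ is known and uniformly continuous. Theorem 1 then applies to the signal $\max\{0,\|\varepsilon\|-d\}$, and gives bounded $\hat\theta$, $\omega$ and $\limsup(\|\varepsilon\|-d)\le0$. Robustness to disturbances without a known bound is not claimed.*

### 2.1. Model reference control case

For state feedback, the matching conditions lead to (1.1) with $e=x-x_{ref}$ and $\omega=[x^T\ r]^T$. Theorem 1 with $\varepsilon=e$ gives $e\to0$ for every bounded reference $r$.

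For output feedback, consider a minimum-phase plant of order $n$ and a reference model of the same relative degree, under the standard matching assumptions [1, 2]. The control is $u=\hat\theta^T\omega$ with $\omega=[r\ v_1^T\ v_2^T\ y]^T$, where $v_1,v_2\in R^{n-1}$ are the states of the input and output filters. The joint error state of the plant and the filters satisfies (1.1) with a Hurwitz matrix and $\omega=\omega^*+He$ [1, 2]. So Theorem 1 applies with $m=2n$, and Theorem 2 applies under its excitation condition.

In both cases adaptation adds one integrator to the fixed controller, whatever the relative degree and the sign of the high-frequency gain. The equations of the reference model are not used by the adaptive law.

### 2.2. General linear plant case

Consider a multivariable plant of unknown order,

$$\dot x=Ax+Bu+Ew,\qquad y=Cx+Fw,\qquad\varepsilon=C_\varepsilon x+F_\varepsilon w, \tag{2.2.1}$$

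where $y$ and $\varepsilon$ are measured. The bounded piecewise continuous signal $w$ collects references and disturbances. The plant may be both unstable and non-minimum-phase. A controller of order $\ell$ is written as

$$\begin{bmatrix}\dot z\\u\end{bmatrix}=\hat\theta\,\omega,\qquad\omega=\begin{bmatrix}z\\y\end{bmatrix},\qquad z\in R^\ell. \tag{2.2.2}$$

The matrix $\hat\theta$ has $m=(\ell+\dim u)(\ell+\dim y)$ entries.

**Assumption 3.** *For some constant $\hat\theta=\theta$, the closed-loop state matrix is Hurwitz, and $\varepsilon\equiv0$ for the given $w$ and some initial state.*

**Corollary.** *Under Assumption 3, the controller (2.2.2), (2.3) of order $\ell+1$ keeps all signals bounded and gives $\varepsilon\in L_m$, $\varepsilon(t)\to0$ for all initial conditions.*

Thus the theorem of [10] extends from stabilization to exact tracking. In particular, Assumption 3 holds if $w$ is a finite sum of sinusoids and some linear controller of order $\ell$ solves the output regulation problem. The steady-state error is then an almost periodic function that tends to zero, so it vanishes identically. The adaptive controller needs neither the plant order nor the frequencies.

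### 2.3. Limits of adaptation

The law (1.2) gives $\varepsilon\in L_2$, whereas (2.3) gives $\varepsilon\in L_m$. The next theorem shows that the exponent $m$ is forced by the class of loops, even if everything except $\theta$ is known.

**Theorem 3.** *Let $\omega\in$ PE be bounded, with values in $R^m$. There exists $C>0$, depending only on $\omega$, with the following property. Take any non-negative non-increasing $\delta\in L_m$ and any causal controller that assigns a locally integrable $u$ to each bounded $\varepsilon$. Then every ball of radius greater than $C\|\delta\|_{L_m}$ contains a $\theta$ for which the system*

$$\dot x=-x+|u-\theta^T\omega|,\quad x(0)=C\delta(0),\qquad\varepsilon=\min\{x,\delta(t)\} \tag{2.3.1}$$

*has a closed-loop solution with $\varepsilon\equiv\delta$.*

For $u=\hat\theta^T\omega$ and uniformly continuous $\delta$, this system satisfies Assumptions 1 and 2. The choice $\delta^m=1/((t+2)\ln^2(t+2))$ rules out a guarantee $\varepsilon\in L_p$ for any $p<m$.

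Long transients are also unavoidable in this class. If $\theta$ is only known to lie in a ball of radius $R$, then the error can be held at a level $\delta_0$ for any time shorter than $(R/(C\delta_0))^m$.

**Remark 3.** *The obstruction is already present in linear time-varying error equations. The same trajectory solves $\dot x=-x+b(t)(u-\theta^T\omega)$, $\varepsilon=c(t)x$, where $b=\operatorname{sign}(u-\theta^T\omega)$ and $c=\delta/x$ are evaluated along it. Both coefficients are bounded by one.*

Now let $\theta$ belong to a known subset $\Theta$ of a Banach space. An *adaptive law* is any causal map from $(\varepsilon,\omega)$ to a measurable, locally bounded $\hat\theta$. It *guarantees* a property if the property holds for all solutions of all loops that satisfy Assumptions 1 and 2 with $\theta\in\Theta$.

The packing dimension $\dim_P\Theta$ is the infimum of those $p$ for which $\Theta$ is a countable union of sets of upper box dimension at most $p$ [18].

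**Theorem 4.**

1) *An adaptive law that guarantees $\varepsilon(t)\to0$ exists if and only if $\Theta$ is a countable union of totally bounded sets.*

2) *Let $p\ge1$. An adaptive law that guarantees $\varepsilon\in L_p$ exists if $p>\dim_P\Theta$, and does not exist if $p<\dim_P\Theta$.*

*In the positive cases the law can be chosen in the form (2.4), and it keeps $\kappa$, $\hat\theta$ and $X$ bounded.*

The curve in the proof is a tour of a tree of nets, a standard construction (see [19]). The necessity argument follows the pattern of the game characterizations of $\sigma$-compactness [20].

## 3. Examples

The examples are analytical. No simulations are reported.

### 3.1. Plant with unmodelled dynamics

Consider the plant and the reference model of Rohrs et al. [5],

$$y=\frac{2}{s+1}\cdot\frac{229}{s^2+30s+229}\,u,\qquad y_{ref}=\frac{3}{s+3}\,r,\qquad u=\hat\theta_1r+\hat\theta_2y, \tag{3.1.1}$$

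with $r=r_0\sin\nu t$, $r_0\ne0$. The parameters for exact tracking (compare [21]) and the resulting error transfer function are

$$\theta_1=\frac{3(259-\nu^2)}{458},\quad\theta_2=-\frac{548+28\nu^2}{458},\quad W(s)=\frac{458}{s^3+31s^2+259s+777+28\nu^2}. \tag{3.1.2}$$

At $s=i\nu$ the denominator equals $(259-\nu^2)(3+i\nu)$, so $\theta_1W(i\nu)=3/(3+i\nu)$. The denominator is Hurwitz exactly when $\nu^2<259$. The relative degree of $W$ is three, so it is not SPR.

For $0<\nu^2<259$, the vector $\omega^*$ consists of two sinusoids of different phase, and $W[\omega^*]\in$ PE. The law (2.3) with $m=2$ therefore gives bounded signals, $\varepsilon\in L_2$ and $\xi\to0$ for every amplitude $r_0\ne0$ and all initial conditions. The convergence is exponential if, for instance, $\vartheta=0$ and $\nu^2$ is rational.

### 3.2. Unknown function in place of unknown parameters

Let

$$\dot e=A_{ref}e+B\big(u-f(\chi(t))\big),\qquad\varepsilon=c^Te, \tag{3.2.1}$$

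where $\chi(t)\in[0,1]$ is measured, and the Hurwitz matrix $A_{ref}$, the vectors $B,c$ and the function $f$ are unknown. Take $\theta=f\in C[0,1]$ and $\omega\equiv1$, and let $u(t)$ be the value of the function $\hat\theta(t)$ at $\chi(t)$.

By the Arzelà–Ascoli theorem, the Hölder functions of all exponents and constants form a countable union of compact sets. So Theorem 4 gives one first-order law with $\varepsilon\to0$ for all such $f$ and all such dynamics.

By Baire's theorem, the whole space $C[0,1]$ is not such a union. For $\Theta=C[0,1]$, no law serves all loops of Assumptions 1 and 2.

## 4. Conclusion

For disturbance-free loops with a regressor of linear growth, exponential stability at one unknown parameter value was shown to be sufficient for exact adaptive tracking. One integrator is enough, and no model of the error dynamics or regression for the parameters is required. For this class of loops, the optimal integrability exponent and the admissible parameter sets were determined.

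When the plant order is known, model-based laws such as [3] keep important advantages, namely convergence under finite excitation, an assignable parameter convergence rate and monotone estimates. The exponential convergence in Theorem 2 needs PE, and it is not claimed to be uniform. Its extension to partial excitation and the treatment of disturbances of unknown size are left for further research.

## Appendix

**Proof of Proposition 1.** By (2.4), $\kappa$ is non-decreasing and $\|\omega\|\le\kappa+\dot\kappa$. Concavity gives $\rho(\tau)\le\rho(1)(1+\tau)$. So, by (2.1),

$$X(t)\le X(0)+(1+\lambda^{-1})\,\kappa(t)\,\big[\|\Gamma(0)-\theta\|+\rho(1)(1+\ln\ln\kappa(t))\big]. \tag{A1}$$

It is therefore enough to bound $\kappa$. Suppose that $\kappa$ is unbounded on the maximal interval of existence. Choose a large $\kappa_*$ with $\Gamma(\ln\ln\kappa_*)=\theta$, and put

$$\kappa_0=\frac{\kappa_*}{\sqrt{\ln\kappa_*}},\qquad\mu=\frac1{\kappa_0\ln\kappa_0},\qquad\rho_*=\rho(\mu\kappa_*),\qquad D=\kappa_*-\kappa.$$

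Let $t_0<t_*$ be the first instants at which $\kappa$ equals $\kappa_0$ and $\kappa_*$. The derivative of $\ln\ln\kappa$ does not exceed $\mu$ for $\kappa\ge\kappa_0$, so

$$\|\tilde\theta\|\le\rho(\mu D)\le\rho_*\quad\text{on }[t_0,t_*]. \tag{A2}$$

As $\kappa_*\to\infty$, concavity and (A1) give

$$\mu\to0,\qquad\rho_*\to0,\qquad\rho_*\ge\rho(1)/\sqrt{\ln\kappa_*},\qquad X(t_0)=O(\kappa_0\ln\ln\kappa_*)=o(\kappa_*). \tag{A3}$$

All inequalities below hold for sufficiently large $\kappa_*$.

*Step 1: the inherited transient dies out.* By (2.1) and (A2), $\dot X\le-\lambda X/2+K\rho_*$ on $[t_0,t_*]$. Hence

$$X(t)\le X(t_0)\exp(-\lambda(t-t_0)/2)+2K\rho_*/\lambda. \tag{A4}$$

Since $2K\rho_*/\lambda\le1$ and $\kappa_0\ge2K$, the second term of (2.4) does not exceed $KX(t_0)\exp(-\lambda(t-t_0)/2)$. Therefore

$$\kappa(t)\le\kappa_0+(t-t_0)+2KX(t_0)/\lambda.$$

Put $t_1=t_0+\kappa_0$. By (A3), the right-hand side is at most $\kappa_*/2$ for $t\le t_1$. So $t_1<t_*$ and $D(t_1)\ge\kappa_*/2$.

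By (A3), $X(t_0)\exp(-\lambda\kappa_0/2)\le\rho_*$. So (A4) gives $X\le(1+2K/\lambda)\rho_*\le1$ on $[t_1,t_*]$, and hence $\|\omega\|\le2K\le\kappa$ there. Concavity gives $\rho_*\le2\rho(\mu D(t_1))$. Thus, on $[t_1,t_*]$,

$$\dot X\le-\lambda X+2K\rho(\mu D),\qquad-\dot D\le\psi(KX),\qquad X(t_1)\le(2+4K/\lambda)\,\rho(\mu D(t_1)). \tag{A5}$$

*Step 2: the search cannot reach $\kappa_*$.* Let $\Lambda=3+8K/\lambda$. The inequality $X<\Lambda\rho(\mu D)$ holds at $t_1$. It fails at $t_*$, where $D=0$. Let $t_2$ be the first instant after $t_1$ at which $X=\Lambda\rho(\mu D)$. On $[t_1,t_2]$, condition c) gives

$$-\dot D\le\psi(K\Lambda\rho(\mu D))\le C_{K\Lambda}\mu D\le\lambda D/2.$$

Therefore $D(\sigma)\le\exp(\lambda(t_2-\sigma)/2)D(t_2)$ for $\sigma\in[t_1,t_2]$, and in particular $D(t_2)>0$. By concavity,

$$\rho(\mu D(\sigma))\le\exp(\lambda(t_2-\sigma)/2)\,\rho(\mu D(t_2)).$$

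Integration of the first inequality in (A5) now yields

$$X(t_2)\le(2+4K/\lambda+4K/\lambda)\,\rho(\mu D(t_2))<\Lambda\rho(\mu D(t_2)).$$

This contradicts the choice of $t_2$. ∎

**Proof of Theorem 1.** By (1.4), the curve (2.2) satisfies conditions a) and b) with $\rho(h)=12\sqrt m\,(h^{1/m}+h)$. The function $\psi(x)=\min\{1,x^m\}$ satisfies c). By Proposition 1 and (2.1), the signals $\kappa,\hat\theta,X,\omega,\varepsilon$ are bounded, and by Assumption 2 the solution is global.

The monotone function $\kappa$ converges, and so does $\hat\theta$. Also $\int_0^\infty\psi(\|\varepsilon\|)dt<\infty$, which for bounded $\varepsilon$ means $\varepsilon\in L_m$. Barbalat's lemma gives $\varepsilon\to0$. ∎

**Proof of Theorem 2.** By Theorem 1, all signals are bounded, $c^Te\to0$, and $\tau(t)=\ln\ln\kappa(t)$ converges monotonically to a finite $\tau_\infty$. The constants below may depend on the solution.

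*Step 1: excitation.* Put $G(s)=(sI-A_{ref})^{-1}B$ and $v=\tilde\theta^T\omega$. Up to exponentially decaying terms, $e=G[v]$ and

$$W[e]=G[W[v]]=G[c^Te]\to0.$$

So $\zeta=W[\omega]$ differs from $W[\omega^*]$ by a vanishing signal. Hence $\zeta$ satisfies (1.3) for all large $t$, with some window $T_0$ and some $a>0$.

*Step 2: a parameter error forces the search to move.* For $T\ge T_0+1$, define

$$J(t)=\int_t^{t+T}|c^Te|\,d\sigma+\max_{t\le\sigma\le t+T}\|\hat\theta(\sigma)-\hat\theta(t)\|.$$

Let $Z=G[\omega^T]$, so that $\zeta^T=c^TZ$. For fixed $t$, the vector $\eta(\sigma)=e(\sigma)-Z(\sigma)\tilde\theta(t)$ satisfies

$$d\eta/d\sigma=A_{ref}\eta+B\omega^T\big(\hat\theta(\sigma)-\hat\theta(t)\big).$$

Hence, with $f(h)=c^T\exp(A_{ref}h)\eta(t)$,

$$|c^Te(\sigma)-\zeta^T(\sigma)\tilde\theta(t)-f(\sigma-t)|\le CJ(t),\qquad\sigma\in[t,t+T]. \tag{A6}$$

In this step $C$ denotes constants that are independent of $t$ and $T$.

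The possible functions $f$ form a finite-dimensional space of analytic, exponentially decaying functions, on which $\int_0^1|f|$ is a norm. So, for some $\lambda_0>0$,

$$|f(h)|\le C\exp(-\lambda_0h)\int_0^1|f|\le C\exp(-\lambda_0h)\big(\|\tilde\theta(t)\|+J(t)\big),$$

where the second inequality uses (A6). Integrating (A6) over $[t+T-T_0,t+T]$ and applying (1.3) gives

$$a\|\tilde\theta(t)\|\le CJ(t)+C\exp(-\lambda_0(T-T_0))\,\|\tilde\theta(t)\|.$$

Fix $T$ so large that the last coefficient is at most $a/2$.

For large $t$ one has $\|\varepsilon\|\le1$. Since $\kappa$ is bounded, $\dot\tau$ is then at least a positive multiple of $\|\varepsilon\|^m$. By Hölder's inequality and (1.4), $J^m(t)$ is at most a constant multiple of $\tau(t+T)-\tau(t)$. Thus, for large $t$,

$$\|\tilde\theta(t)\|^m\le C_1\big(\tau(t+T)-\tau(t)\big). \tag{A7}$$

It follows that $\tilde\theta\to0$, $\Gamma(\tau_\infty)=\theta$ and $e\to0$. This proves the first clause.

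*Step 3: a bounded time is spent at each scale.* Put $\tau_k=\tau(kT)$ and $r_k=\|\tilde\theta(kT)\|$. Consider only $k\ge k_0$, where $k_0$ is so large that (A7) holds and $r_k\le1$. By (A7), the intervals $[\tau_k,\tau_k+r_k^m/C_1)$ are disjoint. By (1.4), $\|\Gamma-\theta\|\le C_2r_k$ on the $k$-th of them.

By the Lemma, each cube of level $j$ of the grid shifted by $\vartheta$ is the image of at most one interval of level $j$ in each unit interval. A ball of radius at most $3^{1-j}$ meets a bounded number of such cubes. Therefore

$$\operatorname{meas}\{\tau\in[0,\tau_\infty]:\|\Gamma(\tau)-\theta\|\le r\}\le C_3r^m. \tag{A8}$$

Comparing lengths shows that, for each $i\ge0$, at most $N=3^mC_1C_2^mC_3$ indices $k\ge k_0$ satisfy $3^{-i-1}<r_k\le3^{-i}$.

*Step 4: the rate.* The point $\theta$ belongs to at most $2^m$ cubes of each level. Its preimage in $[0,\tau_\infty]$ is therefore covered, for every $j$, by a bounded number of intervals of length $3^{-jm}$, so it is finite. Choose $\tau^\circ<\tau_\infty$ such that $\Gamma\ne\theta$ on $(\tau^\circ,\tau_\infty)$. Increase $k_0$ so that $\tau_{k_0}>\tau^\circ$.

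No component of $\theta-\vartheta$ is a Liouville number. So there is an integer $n$ such that every cube of level $j\ge1$ either contains $\theta$ or lies at distance at least $3^{-nj}$ from it.

Let $j$ be large, $k\ge k_0$ and $\tau_k<\tau_\infty-3^{-jm}$. An interval of level $j$ that contains $\tau_k$ lies in $(\tau^\circ,\tau_\infty)$. It is mapped onto a whole cube, and this cube does not contain $\theta$. Hence $r_k\ge3^{-nj}$. By Step 3, there are at most $N(nj+1)$ such indices $k$. Since $\tau$ is monotone,

$$\tau_\infty-\tau(t)\le3^{-jm}\qquad\text{for }t\ge\big(k_0+N(nj+1)+1\big)T.$$

By (1.4), $\|\tilde\theta(t)\|\le12\sqrt m\,3^{-j}$ for these $t$. So $\tilde\theta$ decays exponentially. Since $\omega$ is bounded and $A_{ref}$ is Hurwitz, so does $e$. ∎

**Proof of Corollary.** The solution with $\varepsilon\equiv0$ from Assumption 3 is bounded. Let $\omega^*$ be its regressor, and let $e$ be the deviation of $(x,z)$ from this solution. Then $\dot e=A_{cl}e+\bar B\tilde\theta\omega$, where $A_{cl}$ is Hurwitz and $\bar B$ is constant. The signals $\varepsilon$ and $\omega-\omega^*$ are linear functions of $e$. So Assumptions 1 and 2 hold with the Frobenius norm of $\tilde\theta$, and $\|e\|\le K_1X$. Theorem 1 applies. ∎

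**Proof of Theorem 3.** Take $T,a$ from (1.3) and put

$$C=\max\{\exp T,\ 2\exp(2T)/(aT^{1/m})\}.$$

Let $u$ be the response of the controller to $\varepsilon=\delta$, and let $x_\theta$ be the corresponding solution of the differential equation in (2.3.1). It is enough to find $\theta$ with $x_\theta\ge\delta$ on $[0,\infty)$.

On $[0,T]$ this inequality follows from the initial condition. On $[kT,(k+1)T]$, $k\ge1$, it holds unless $\theta$ belongs to

$$N_k=\Big\{\theta:\ \int_{(k-1)T}^{kT}|u-\theta^T\omega|\,d\sigma<\exp(2T)\,\delta(kT)\Big\}.$$

By (1.3) and the triangle inequality, $N_k$ lies in a ball of radius $R_k=2\exp(2T)\delta(kT)/a$. Since $\delta$ is non-increasing, $\sum_kR_k^m\le C^m\|\delta\|_{L_m}^m$. By comparison of volumes, the sets $N_k$ cannot cover a ball of radius greater than $C\|\delta\|_{L_m}$. ∎

**Proof of Theorem 4.** *Sufficiency.* Write $\Theta=\bigcup_{k\ge0}\Theta_k$ with non-empty totally bounded sets of diameter at most one. For the second clause, choose them with upper box dimension below $p$. In each $\Theta_k$ take a smallest $2^{-j}$-net, with $n_{k,j}$ points, so that $n_{k,0}=1$. Put

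$$h_j=2^{-j}\Big/\max_{k,i\le j}n_{k,i}\quad\text{(first clause)},\qquad h_j=2^{-jp}\quad\text{(second clause)}.$$

In both cases $h_0=1$, the sequence $2^jh_j$ is non-increasing, and $\sum_jn_{k,j}h_j<\infty$ for each $k$.

Join each net point of level $j\ge1$ to a parent of level $j-1$ at distance at most $2^{1-j}$. Give this edge the duration $h_j$. Give each vertex a waiting time equal to twice the total duration of the edges below it, which is finite.

Let $\Gamma_0$ visit each root infinitely often and stay there for its waiting time. Between visits it moves with speed at most one, and each move lasts at least one time unit. To obtain $\Gamma_j$ from $\Gamma_{j-1}$, replace each wait at a vertex of level $j-1$ by round trips to its children. Each trip takes the time $h_j$ in each direction and includes the wait at the child.

The curve $\Gamma_j$ has Lipschitz constant at most $2^{1-j}/h_j$, and $\|\Gamma_j-\Gamma_{j-1}\|\le2^{1-j}$. So these curves converge uniformly to a curve $\Gamma$, which satisfies b) with

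$$\rho(h)=\inf_{j\ge0}2^{1-j}(2+h/h_j).$$

This function is concave and satisfies $\rho(h_j)\le6\cdot2^{-j}$ and $\rho(h)\ge2h$. So it is continuous and strictly increasing. The image of each tour of the $k$-th tree is compact and contains all the nets of $\Theta_k$. It therefore contains $\Theta_k$, which gives a).

For the first clause take $\psi(x)=\min\{1,\rho^{-1}(x^2)\}$. Then $\psi(\Lambda\rho(h))\le h$ whenever $\Lambda^2\rho(h)\le1$, and c) follows since $\psi\le1$. For the second clause, $\rho(h)\le12h^{1/p}$ for $h\le1$, so $\psi(x)=\min\{1,x^p\}$ satisfies c). In both cases $\psi(x)>0$ for $x>0$, and the proof ends as for Theorem 1.

*Necessity.* Fix an adaptive law. A *profile* is a function $\delta$ on $[0,n]$, with integer $n\ge1$, or on $[0,\infty)$. It vanishes on $[0,1]$, is linear between integers, and takes values in $\{0,1,\frac12,\frac14,\dots\}$ at integers. A *record* is a finite profile that ends with the value zero. There are countably many records.

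Feed the law with $\omega\equiv1$ and $\varepsilon=\delta$, and let

$$\dot X_\theta=-X_\theta+\|\hat\theta-\theta\|,\qquad X_\theta(0)=0.$$

A point $\theta$ is *rejected* at time $t$ if $X_\theta(t)<\delta(t)$. It *survives* the profile if it is never rejected. If $\theta$ survives an infinite profile, then $\varepsilon\equiv\delta$ is a closed-loop solution of the loop $\varepsilon=\min\{X_\theta,\delta\}$, $\omega\equiv1$. This loop satisfies Assumptions 1 and 2.

Suppose that $\delta\le b$ on $[n,n+1]$ and that $\theta$ is rejected there. Since $\exp2<8$,

$$\int_{n-1}^n\|\hat\theta-\theta\|\,d\sigma<8b. \tag{A9}$$

So the points rejected on this interval form a set of diameter at most $16b$.

*Second clause.* Let the law guarantee $\varepsilon\in L_p$. For a record $g$, let $g_j$ be its continuation that rises to $2^{-j}$, stays there for $\lceil2^{jp}\rceil$ time units, and returns to zero. Let $\Theta_g$ be the set of points of $\Theta$ that survive $g$ but survive none of the $g_j$.

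By (A9), for every $j$ the set $\Theta_g$ is covered by $\lceil2^{jp}\rceil+2$ sets of diameter at most $16\cdot2^{-j}$. So its upper box dimension is at most $p$.

If some $\theta\in\Theta$ belonged to no $\Theta_g$, it would survive an infinite chain of such continuations. Each of them adds at least one to $\int\delta^pdt$, which contradicts the guarantee. Hence $\Theta=\bigcup_g\Theta_g$ and $\dim_P\Theta\le p$.

*First clause.* Let the law guarantee $\varepsilon\to0$. If $\Theta$ is totally bounded, there is nothing to prove. Otherwise it contains an infinite set $S$ whose mutual distances are at least some $L>0$. Fix $\delta_0=2^{-j_0}\le L/100$ with $j_0\ge0$, and use only profiles bounded by $\delta_0$. By (A9), each unit interval rejects at most one point of $S$. So infinitely many points of $S$ survive any record.

Call $\theta$ *locked* at a record $g$ if it survives $g$, but survives no record that continues $g$ and reaches $\delta_0$ after the end of $g$. Every $\theta\in\Theta$ is locked at some record. Otherwise it would survive a profile that reaches $\delta_0$ infinitely often. It remains to show that the points locked at a given $g$ form a totally bounded set.

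Take two points of $S$ that survive $g$. Every point lies at distance at least $L/2$ from one of them. So it is enough to fix one of them, $\theta'$, and to consider locked points $\theta$ with $\|\theta-\theta'\|\ge L/2$.

For $j\ge j_0$, continue $g$ by rising to $2^{-j}$ and staying there forever. By the guarantee, $\theta'$ is rejected on some interval $[n,n+1]$ after the end of $g$. By (A9),

$$\int_{n-1}^n\|\hat\theta-\theta\|\,d\sigma\ge L/2-8\delta_0\ge42\delta_0.$$

By causality, $X_\theta\ge42\exp(-3)\,\delta_0>\delta_0$ on $[n,n+2]$, however the profile is changed after time $n$. If $\theta$ survived up to time $n$, it would therefore survive the record that continues with $\delta(n+1)=\delta_0$ and $\delta(n+2)=0$. This is impossible for a locked point.

So $\theta$ is rejected between the end of $g$ and time $n$, and $n$ does not depend on $\theta$. By (A9), all these points are covered by finitely many sets of diameter at most $16\cdot2^{-j}$. Since $j$ is arbitrary, they form a totally bounded set. ∎
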